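\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{propos}[thm]{Proposition}
\newtheorem{rema}{Remark}[section]
\numberwithin{equation}{section}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\E{{\mathbb E}}
\def\EQ{{\mathbb E}_{\mathbb Q}}
\def\Z{{\mathbb Z}}
\def\1{{\mathbf 1}}
\def\QED{\hfill$\square$\vskip 3mm}

\begin{document}

\title{How Light Can the Waiting Time Tail Be\\ in a Supercritical M/G/1 Queue?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\begin{minipage}{10.8cm}
{\bf Abstract}: Suppose that letters arrive faster than they can be answered. For the M/M/1 model in {\it last in first out} (LIFO) order, Wang and Wu showed that the waiting time $W$ of an answered letter has a tail of order $t^{-3/2}e^{-\gamma t}$, cut off at the patience $T$. We determine how much lighter another order of service can make this tail, for $T=\infty$ or in the limit $T\to\infty$. We allow any non-lattice service distribution with finite mean, and any non-preemptive, non-idling discipline that knows neither the future arrivals nor the service times of the waiting letters. No such discipline has a tail $o(t^{-3/2}e^{-\gamma t})$, and LIFO minimizes $\E e^{\theta W}$ for every $\theta>0$. The constant in front of the tail can nevertheless be made arbitrarily small, at a price that we find exactly. To multiply it by $\ell<1$, one must multiply $\E e^{\gamma W}$ by at least $\ell^{-1/\alpha}$, for an explicit $\alpha$. The optimal trade-off is a polygon inscribed in this power curve.

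\vskip 2mm
{\bf Key words and phrases}: M/G/1 queue, overload, last in first out, waiting time, tail optimality, optimal stopping.
\end{minipage}\end{center}

\section{Introduction and statement of the results}

Darwin and Einstein answered less than a third of their mail. Oliveira and Barab\'asi \cite{OB} therefore modeled their correspondence by a supercritical queue, and considered the waiting time of those letters that do get an answer. Wang and Wu \cite{WW} computed its limit law for the M/M/1 queue in which the newest letter is answered first and letters older than $T$ are dropped. When the arrival rate $\lambda$ exceeds the service rate $\mu$, their density has order $t^{-3/2}e^{-\gamma t}$ for large $t\leq T$, where $\gamma=(\sqrt\lambda-\sqrt\mu)^2$.

Other disciplines give much heavier tails; random priorities, for instance, give a power law \cite{GL}. In this paper we ask how far one can go in the other direction. In a stable queue LIFO is the worst order for convex costs of waiting \cite{V,EGP}, so there might seem to be much room. We show that in the supercritical queue neither the rate $\gamma$ nor the exponent $3/2$ can be improved. The constant can be, and we compute the exact price.

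Let customers arrive in a Poisson process of rate $\lambda$, and let the $k$-th service last $Y_k$. The $Y_k$ are i.i.d., positive and independent of the arrivals. Throughout the paper we assume that $Y_1$ is non-lattice (not concentrated on any set $x+d\Z$), that it has finite mean $1/\mu$, and that
$$\rho=\lambda/\mu>1.$$
A customer whose {\it age} (time spent waiting) exceeds $T\in(0,\infty]$ leaves. Services are not interrupted, and the server is never idle while somebody waits. A {\it discipline} selects one of the waiting customers at the $k$-th service completion. The choice may depend in any measurable way on the arrivals so far, on $Y_1,\dots,Y_k$, and on independent randomness. The $0$-th served customer finds the system empty at time $0$, and $W_n$ denotes the waiting time of the $n$-th served customer.

There is no tail for fixed $T<\infty$, and under a general discipline $W_n$ need not converge. So we call a random variable $W\in[0,\infty]$ {\it attainable} if its law is a weak limit, on $[0,\infty]$, of laws
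\begin{equation}\label{att}
\frac1{N_i}\sum_{n=1}^{N_i}\P^{\pi_i,T_i}(W_n\in\cdot\,),\qquad N_i\to\infty,\quad T_i\to\infty .
\end{equation}
Here the $\pi_i$ are arbitrary disciplines, and $T_i=\infty$ is allowed. This covers every limit law of $W_n$ for $T=\infty$, and every limit as $T\to\infty$ of limit laws for finite $T$.

Put $\beta(s)=\E e^{-sY_1}$ and $\psi(s)=\lambda(1-\beta(s))-s$ for $s\geq0$. The function $\psi$ is strictly concave, with $\psi(0)=0$, $\psi'(0)=\rho-1>0$ and $\psi(\infty)=-\infty$. Let $\kappa>0$ be its maximum point, and set
$$\gamma=\psi(\kappa),\qquad z=\beta(\kappa),\qquad v=-\psi''(\kappa).$$
Since $\lambda-\gamma=\lambda z+\kappa$, we may define
\begin{equation}\label{bc}
b=\frac{\lambda}{\lambda-\gamma}>1,\qquad c=zb=\frac{\lambda z}{\lambda z+\kappa}<1,\qquad \alpha=\frac{\log(1/c)}{\log b}.
\end{equation}
For the M/M/1 queue, $\gamma=(\sqrt\lambda-\sqrt\mu)^2$, $b=\rho/(2\sqrt\rho-1)$ and $c=\sqrt\rho/(2\sqrt\rho-1)$.

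We first record the benchmark.

\begin{propos}\label{p1}
Under LIFO with $T=\infty$, $W_n$ converges in distribution to a random variable $W^L$. It satisfies $\E e^{\gamma W^L}=1+\gamma/\kappa$ and
$$\P(W^L>t)\sim\frac{t^{-3/2}e^{-\gamma t}}{\kappa^2\sqrt{2\pi v}},\qquad t\to\infty .$$
\end{propos}

For exponential services this follows from \cite[Theorem 1.2]{WW}. The general case is a variant of classical busy period asymptotics (see \cite{AW}), and we do not claim it as new. We compare any $W$ with $W^L$ through the two ratios
$$\ell(W)=\limsup_{t\to\infty}\frac{\P(W>t)}{\P(W^L>t)},\qquad a(W)=\frac{\E e^{\gamma W}}{\E e^{\gamma W^L}} .$$
Let $\Phi:[1,\infty)\to(0,1]$ be affine on each interval $[b^m,b^{m+1}]$, with
$$\Phi(b^m)=c^m,\qquad m=0,1,2,\dots$$
Its graph is a polygon inscribed in the graph of the convex function $x^{-\alpha}$. Our main theorem is the following lower bound.

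\begin{thm}\label{th1}
Let $W$ be attainable.

i) $\E e^{\theta W}\geq\E e^{\theta W^L}$ for every $\theta>0$, and $\E\big(W^{1/2}e^{\gamma W}\big)=\infty$.

ii) If $\ell(W)<\infty$, then $1\leq a(W)<\infty$ and
\begin{equation}\label{main}
\ell(W)\geq\Phi(a(W))\geq a(W)^{-\alpha}.
\end{equation}
In particular, $\P(W>t)$ is never $o(t^{-3/2}e^{-\gamma t})$.

iii) If $\ell(W)<\infty$, then also $\liminf_{t\to\infty}t^{3/2}e^{\gamma t}\,\P(W>t)>0$.
\end{thm}

To show that (\ref{main}) is sharp, we let the server hold $m$ recent customers in reserve. For an integer $m\geq0$ and $0<H<\infty$, the discipline $\pi(m,H)$ looks at the waiting customers of age at most $H$. If there are more than $m$ of them, it selects the $(m+1)$-th newest. If there are between $1$ and $m$, it selects the oldest of them. If there are none, it selects the newest waiting customer. Thus $\pi(0,H)$ is LIFO.

\begin{thm}\label{th2}
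There is a finite random variable $W^{m,H}$ such that, under $\pi(m,H)$ with $H\leq T\leq\infty$, $W_n$ converges in distribution to $W^{m,H}\1\{W^{m,H}\leq T\}$. The upper limit defining $\ell(W^{m,H})$ is a limit, and
$$\lim_{H\to\infty}a(W^{m,H})=b^m,\qquad \lim_{H\to\infty}\ell(W^{m,H})=c^m .$$
\end{thm}

\begin{corol}\label{co}
For every $x\geq1$,
$$\inf\{\ell(W):\ W\text{ is attainable and }a(W)\leq x\}=\Phi(x).$$
Without the constraint on $a(W)$ the infimum is $0$, and it is not attained.
\end{corol}

\begin{rema}
Earlier work on tail-optimal scheduling deals with stable queues. For light-tailed services, first in first out has the best decay rate (see \cite{BZ}), and with known service times there is a best constant, found by Yu and Scully \cite{YS}. Corollary~\ref{co} shows that in our setting there is no best constant. The advantages of LIFO under overload or deadlines are well known: see \cite{DH} for a comparison of specific disciplines and \cite{KTC} for an optimality theorem. The optimality results that we know of concern concave costs of waiting, and these do not control an exponentially small tail.
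\end{rema}

\begin{rema}
The closest lower bound that we know of concerns the critical case. Every translation-invariant matching of two independent Poisson processes of equal intensity on the line has $\E W^{1/2}=\infty$, where $W$ is the distance between partners \cite[Theorem 2]{HPPS}. That bound holds even if the future is known, whereas Theorem~\ref{th1} does not. To see this, take Poisson arrivals and Poisson completions of rates $\lambda>\mu$ on the whole line, and reverse time. Regard the completions as the customers of a stable first in first out queue, and the arrivals as its potential departures. Each completion is then matched to a distinct earlier arrival, at an exponential distance of rate $\lambda-\mu>\gamma$.
\end{rema}

Einstein's response rate of $0.24$ in \cite{OB} is close to $\rho=4$, for which the M/M/1 values are $b=4/3$ and $c=2/3$. For large $H$, each letter that such a correspondent holds in reserve removes a third of the very late answers and increases $\E e^{\gamma W}$ by a third. By Theorem~\ref{th1}, no discipline removes more of them at that price.

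\section{Proofs}

We cut the time axis at a random point and record when the server selects customers who arrived before the cut. Counting the pairs that cross a cut is also the idea of the proof in \cite{HPPS}. In our case it turns a discipline into a family of stopping times for a random walk. After a change of measure the walk has mean zero, and (\ref{main}) reduces to an optimal stopping problem.

First we delete the idle periods from the time axis, together with the arrivals that end them. On the new clock the $k$-th completion occurs at $S^Y_k=Y_1+\dots+Y_k$. The remaining arrivals form a Poisson process $\Pi$ of rate $\lambda$, independent of $(Y_k)$. Ages are unchanged, because nobody waits during an idle period. Call a completion {\it vacant} if nobody is waiting at it. Put $V_k=\infty$ if the $k$-th completion is vacant (then $W_k=0$), and $V_k=W_k$ otherwise.

Let $E_k(m,H)$ be the event that at most $m$ customers of age at most $H$ are waiting at the $k$-th completion, before the selection. Let $H\leq T$, $d=\lceil\mu H/2\rceil$ and $k\geq d$. If $S^Y_k-S^Y_{k-d}\leq H$, then all but at most $d-1$ of the arrivals in $(S^Y_{k-d},S^Y_k]$ are still waiting, with age at most $H$. Hence, under every discipline,
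\begin{equation}\label{few}
\P(E_k(m,H))\leq\varepsilon_m(H):=\P(S^Y_d>H)+\P\big(\Pi(0,S^Y_d]<d+m\big).
\end{equation}
Since $\rho>1$, the law of large numbers gives $\varepsilon_m(H)\to0$ as $H\to\infty$. A vacancy implies $E_k(0,H)$, so we may replace $W_n$ by $V_n$ in (\ref{att}).

\begin{lemma}\label{l1}
Under $\pi(m,H)$ with $T=\infty$, $W_n$ converges in distribution to some $W^{m,H}\in[0,\infty]$. For $H\leq T<\infty$ the limit is $W^{m,H}\1\{W^{m,H}\leq T\}$.
\end{lemma}

{\it Proof.} Fix a finite $t\in[H,T]$. Let $\mathcal W_k$ be the set of ages not exceeding $t$ of the customers waiting at the $k$-th completion. If $\mathcal W_k$ is empty, then $V_k>t$. Otherwise $V_k$ is an element of $\mathcal W_k$, determined by $\mathcal W_k$. Thus $(\mathcal W_k)$ is a Markov chain whose law does not depend on $T$.

For large $d$, there is a positive probability that $d$ consecutive services last longer than $t$ in total and contain no arrival. This takes the chain to $\emptyset$ from any state. By Doeblin's theorem, the law of $\mathcal W_k$ converges in total variation, and hence so does the law of $V_k$ restricted to $[0,t]$. For $T<\infty$ take $t=T$. For $T=\infty$, $t$ is arbitrary and $\P(V_k\neq W_k)\to0$ by (\ref{few}). \QED

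Next we introduce the input as seen from a cut. Let $(Z_n,A_n)$, $n\geq1$, be independent pairs. Here $Z_1$ has density $\mu\P(Y_1>y)$, $Z_n$ has the law of $Y_1$ for $n\geq2$, and $A_n$ is Poisson with mean $\lambda Z_n$ given $Z_n$. Let $\xi$ be an independent uniform variable on $(0,1)$, and let $\mathcal F_n$ be generated by $\xi$ and the first $n$ pairs. Put
$$S_n=\sum_{i=1}^nZ_i,\qquad U_n=\sum_{i=1}^nA_i,\qquad \tau_j=\inf\{n\geq1:U_n-n+j=0\},\quad j\geq1 .$$
A family $(\sigma_j)_{j\geq1}$ of $(\mathcal F_n)$-stopping times is {\it admissible} if $j\leq\sigma_j\leq\tau_j$ for all $j$. On $\{\sigma_j<\infty\}$ we then set
$$R_j=U_{\sigma_j}-\sigma_j+j .$$
The walk $U_n-n$ descends by at most one per step. Hence $R_j\geq0$, with equality exactly when $\sigma_j=\tau_j$. For given $m\geq0$, one admissible family is
$$\sigma^*_j=\inf\{n\geq j:U_n-n+j\leq m\},$$
and for this family $R_j=U_j\wedge m$.

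\begin{lemma}\label{l2}
Let $W$ be attainable and $G(t)=\P(W>t)$. There is an admissible family such that, as measures on $[0,\infty)$,
\begin{equation}\label{cut}
\mu G(t)\,dt=\sum_{j\geq1}\P(\sigma_j<\infty,\ S_{\sigma_j}\in dt).
\end{equation}
For $W=W^{m,H}$ the family can be chosen so that, in addition,

(a) on $\{\sigma_j<\infty\}$ we have $R_j\leq m$, and $R_j=0$ if $S_{\sigma_j}>H$;

(b) for fixed $m,j,n$, $\ \P(\sigma_j^*=n,\ \sigma_j\neq n)\to0$ as $H\to\infty$.
\end{lemma}

{\it Proof.} Fix a discipline, $T$ and $N$. Choose an outcome $\omega$ of the queue, an index $k$ and a number $y$ according to the probability measure
$$\P_N(d\omega,k,dy)=\frac\mu N\,\1\{1\leq k\leq N,\ 0<y<Y_k\}\,\P(d\omega)\,dy,$$
and cut at $u=S_k^Y-y$. Put $Z_1=y$ and $Z_n=Y_{k+n-1}$ for $n\geq2$. Let $A_n$ count the points of $\Pi$ in the corresponding successive intervals after $u$. These pairs have the law described above.

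Call the $n$-th completion after the cut {\it old} if $V_{k+n-1}\geq S_n$. This means that it is vacant or selects a customer who arrived by time $u$. Let $\tilde\sigma_j$ be the index $n$ of the $j$-th old completion, so that $\tilde\sigma_j\geq j$. Completions that are not old select distinct customers who arrived after $u$. Thus at least $n-U_n$ of the first $n$ completions are old, which gives $\tilde\sigma_j\leq\tau_j$.

Let $p_{j,n}$ be the conditional probability of $\{\tilde\sigma_j=n\}$ given all the pairs. This event and the first $n$ pairs are determined by $k$, $y$ and the history up to completion $k+n-1$, and the later pairs are independent of these. So $p_{j,n}$ is a function of the first $n$ pairs only. Moreover,
\begin{equation}\label{con}
\begin{gathered}
p_{j,n}\geq0,\qquad p_{j,n}=0\ \text{ if }n<j,\\
\sum_{l\leq n}p_{j,l}\leq1,\ \text{ with equality on }\{\tau_j\leq n\}.
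\end{gathered}
\end{equation}
Let $\varphi$ be continuous on $[0,\infty)$ and vanish beyond $t_0$. Summing $\varphi(S_n)$ over the old completions gives
\begin{align}
\sum_{n\geq1}\sum_{j\leq n}\E\big(p_{j,n}\varphi(S_n)\big)
&=\frac\mu N\,\E\sum_{l\geq1}\int_0^{S^Y_{l\wedge N}}\varphi(S^Y_l-u)\1\{V_l\geq S^Y_l-u\}\,du\nonumber\\
&=\frac\mu N\sum_{l=1}^N\E\int_0^{V_l}\varphi(t)\,dt+O(1/N).\label{count}
\end{align}
The error comes only from indices $l$ with $S^Y_l\leq t_0$ or $0<S^Y_l-S^Y_N\leq t_0$. Their expected number is bounded, so the error term is uniform in the discipline and in $T$.

Now apply this along the sequence (\ref{att}), regarding all the functions $p_{j,n}$ as elements of $L^2$ of the common law of the pairs. As in the compactness theorem for randomized stopping times \cite{BC}, pass to a diagonal subsequence along which each $p_{j,n}$ converges weakly. The limits, again denoted by $p_{j,n}$, depend on the first $n$ pairs only and satisfy (\ref{con}). Hence
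$$\sigma_j=\inf\{n:p_{j,1}+\dots+p_{j,n}\geq\xi\}$$
defines an admissible family, and $\{\sigma_j=n\}$ has conditional probability $p_{j,n}$ given the pairs. The $n$-th term on the left of (\ref{count}) is bounded by $n\|\varphi\|_\infty\P(S_n\leq t_0)$, which is summable. The function $x\mapsto\int_0^x\varphi$ is continuous on $[0,\infty]$. So we may pass to the limit on both sides, and we obtain (\ref{cut}).

For $W^{m,H}$, use $\pi(m,H)$ and $T=\infty$ throughout. Suppose that exactly $j-1$ of the first $n-1$ completions after the cut are old. Then exactly $U_n-n+j$ of the customers waiting at the $n$-th one arrived after the cut. The discipline always selects one of the $m+1$ newest customers, and it selects a customer older than $H$ only if that customer is the newest. Therefore $p_{j,n}$ vanishes on $\{U_n-n+j>m\}$ and on $\{U_n-n+j>0,\ S_n>H\}$. This property passes to weak limits and gives (a).

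For (b), suppose that none of $E_k(m,H),\dots,E_{k+n-1}(m,H)$ occurs. Then each of these $n$ completions selects the $(m+1)$-th newest customer. So, up to index $n$, the times $\tilde\sigma_j$ obey the recursion
$$\tilde\sigma_0=0,\qquad\tilde\sigma_j=\inf\{l>\tilde\sigma_{j-1}:U_l-l+j\leq m\}.$$
The times $\sigma_j^*$ obey the same recursion. Indeed, $U_l-l+j\leq m$ implies $U_{l-1}-(l-1)+(j-1)\leq m$, so $\sigma^*_{j-1}<\sigma^*_j$ whenever $j\geq 2$ and $\sigma^*_j<\infty$. It follows that, in the limit $N\to\infty$ and for any $L>0$,
\begin{align*}
\E(1-p_{j,n};\ \sigma^*_j=n)&\leq\limsup_{k\to\infty}\mu\,\E\Big(Y_k;\ \bigcup_{l=0}^{n-1}E_{k+l}(m,H)\Big)\\
&\leq\mu\,\E(Y_1;Y_1>L)+\mu Ln\,\varepsilon_m(H).
\end{align*}
Let $H\to\infty$ and then $L\to\infty$. \QED

We now change the measure. Note that $\E(e^{\gamma Z_n}z^{A_n}\mid Z_n)=e^{-\kappa Z_n}$. The mean of this variable is $\mu(1-z)/\kappa$ for $n=1$ and $z$ for $n\geq2$. Under $\Q$, let the pairs and $\xi$ remain independent, with the law of the $n$-th pair reweighted in proportion to $e^{\gamma Z_n}z^{A_n}$. Thus
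\begin{equation}\label{rn}
\frac{d\Q}{d\P}\Big|_{\mathcal F_n}=\frac{\kappa\,e^{\gamma S_n}z^{U_n-n+1}}{\mu(1-z)} .
\end{equation}
Under $\Q$, given $Z_n$, the variable $A_n$ is Poisson with mean $\nu Z_n$, where $\nu=\lambda z$. From $\psi'(\kappa)=0$ we get
$$\EQ Z_2=1/\nu,\qquad\EQ A_2=1,\qquad \EQ Z_2^2=v/\nu .$$
So after its first step $U_n-n$ is a non-degenerate walk with mean zero, and every $\tau_j$ is finite $\Q$-a.s.

Let $I$ be independent of everything else, with $\Q(I=j)=(1-z)z^{j-1}$ for $j\geq1$. For an admissible family put
$$S=S_{\sigma_I},\qquad R=R_I,\qquad S^L=S_{\tau_I},\qquad U=U_I .$$
On $\{\sigma_j=n\}$ the density (\ref{rn}) equals $(\kappa/\mu)e^{\gamma S_n}z^{R_j}/\Q(I=j)$. Therefore (\ref{cut}) becomes
\begin{equation}\label{rep}
\kappa e^{\gamma t}G(t)\,dt=\EQ\big(z^{-R};\ S\in dt\big).
\end{equation}
For LIFO, Lemma~\ref{l2}(a) with $m=0$ gives $\sigma_j=\tau_j$. Writing $G_L(t)=\P(W^L>t)$, we get
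\begin{equation}\label{repL}
\kappa e^{\gamma t}G_L(t)\,dt=\Q(S^L\in dt).
\end{equation}

Let $D_r$ be the sum of $r$ independent busy periods of the critical M/G/1 queue with arrival rate $\nu$ and service law $\Q(Z_2\in\cdot\,)$, and let $D_0=0$. By the strong Markov property,
\begin{equation}\label{sm}
\text{given }(S,R),\quad S^L-S\text{ has the law of }D_R\text{ under }\Q .
\end{equation}

We need three transforms. For $\epsilon\geq0$, $w\in[0,1]$ and $s=\kappa+\epsilon+\nu(1-w)$,
\begin{equation}\label{one}
\EQ\big(e^{-\epsilon Z_1}w^{A_1}\big)=\frac{\kappa(1-\beta(s))}{s(1-z)},\qquad
\EQ\big(e^{-\epsilon Z_2}w^{A_2}\big)=\frac{\beta(s)}z .
\end{equation}
Summing over the values of $I$ gives $\EQ(e^{-\epsilon S_I}w^U)=\kappa/s$. Hence $S_I$ is exponential with rate $\kappa$, and
\begin{equation}\label{geo}
\Q(U\geq k)=c^k\quad(k\geq0),\qquad\EQ U=\frac\nu\kappa=\frac c{1-c}.
\end{equation}
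Next take $w=q:=\EQ e^{-\epsilon D_1}$. The branching equation $q=\EQ(e^{-\epsilon Z_2}q^{A_2})$ reads $q=\beta(s)/z$, and it follows that $\psi(s)=\gamma-\epsilon$. The time $S_{\tau_j}$ is $Z_1$ plus $A_1+j-1$ busy periods. Using (\ref{one}) and summing over $I$ again, we obtain
\begin{equation}\label{lap}
q=\frac{\beta(s)}z,\qquad\EQ e^{-\epsilon S^L}=\frac\kappa s,\qquad\text{where }s\geq\kappa\text{ and }\psi(s)=\gamma-\epsilon .
\end{equation}

For the tail estimates, write $\eta(t)=(1+t)^{-3/2}e^{-\gamma t}$ and
$$K_r(t)=\EQ\big(e^{-\gamma D_r};\ D_r>t\big),\qquad C_0=\frac1{\nu\sqrt{2\pi v}} .$$
The letter $C$ denotes finite constants that do not depend on $r$ or $t$.

\begin{lemma}\label{l3}
For all $r\geq0$ and $t\geq0$ we have $K_r(t)\leq Cr\eta(t)$. For fixed $r$, $K_r(t)/\eta(t)\to C_0r/\gamma$ as $t\to\infty$.
\end{lemma}

{\it Proof.} The case $r=0$ is trivial. Let $B_n$ be the $\Q$-law of $Z_2+\dots+Z_{n+1}$, and put $P_k(t)=e^{-\nu t}(\nu t)^k/k!$. We use two classical results. The first is the formula for a busy period started by $r\geq1$ customers (see \cite{Ta}):
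\begin{equation}\label{tak}
\Q(D_r\in dt)=\sum_{k\geq0}\frac r{r+k}\,P_k(t)\,B_{r+k}(dt).
\end{equation}
The second is Stone's local limit theorem \cite{St} for non-lattice laws with finite variance. Let $v_0=v/\nu-\nu^{-2}$ be the $\Q$-variance of $Z_2$ and let $\phi$ be the standard normal density. Then, for fixed $h>0$,
\begin{equation}\label{stone}
\sup_t\left|\sqrt{nv_0}\,B_n(t,t+h]-h\,\phi\Big(\frac{t-n/\nu}{\sqrt{nv_0}}\Big)\right|\to0,\qquad n\to\infty.
\end{equation}
In particular $B_n(t,t+h]\leq Cn^{-1/2}$. Also $P_k(u)\leq e^{\nu h}P_k(t+h)$ for $u\in(t,t+h]$. So (\ref{tak}) gives
\begin{equation}\label{loc}
\Q(t<D_r\leq t+h)\leq Cr\sum_{k\geq0}(1+k)^{-3/2}P_k(t+h)\leq Cr(1+t)^{-3/2}.
\end{equation}
By the same estimate and the Chernoff bound, the terms with $|k-\nu t|>t^{2/3}$ contribute $o(t^{-3/2})$. For the other terms, $P_k(u)/P_k(t)\to1$ uniformly in $k$ and in $u\in(t,t+h]$. Let $\mathcal N$ be standard normal. By (\ref{stone}) and the central limit theorem for the Poisson law,
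$$t^{3/2}\,\Q(t<D_r\leq t+h)\to\frac{rh}{\nu^{3/2}\sqrt{v_0}}\,\E\phi\Big(\frac{\mathcal N}{\nu\sqrt{v_0}}\Big)=\frac{rh}{\nu^{3/2}\sqrt{2\pi(v_0+\nu^{-2})}}=C_0rh .$$
Both claims follow by integrating $e^{-\gamma x}$ against $\Q(D_r-t\in dx)$ over $x>0$, with (\ref{loc}) providing the domination. \QED

By (\ref{repL}) and (\ref{sm}), every admissible family satisfies
$$\kappa\int_t^\infty G_L(x)\,dx=\EQ\big(e^{-\gamma S}K_R(t-S)\big).$$
On $\{S\leq t/2\}$ the integrand is at most $CR\eta(t)$. If $\EQ R<\infty$, then Lemma~\ref{l3} and dominated convergence give
\begin{equation}\label{split}
\kappa\int_t^\infty G_L(x)\,dx=\Big(\frac{C_0}\gamma\,\EQ R+o(1)\Big)\eta(t)+\EQ\big(e^{-\gamma S}K_R(t-S);\ S>t/2\big).
\end{equation}
We shall also use the fact that, for non-increasing $G$,
\begin{equation}\label{mon}
\frac1{\eta(t)}\int_t^\infty G(x)\,dx\to\frac L\gamma\qquad\text{implies}\qquad\frac{G(t)}{\eta(t)}\to L .
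\end{equation}
To see this, let $t\to\infty$ and then $h\downarrow0$ in $h^{-1}\int_t^{t+h}G\leq G(t)\leq h^{-1}\int_{t-h}^tG$.

\vskip 3mm
{\it Proof of Proposition~\ref{p1}.} Convergence is the case $m=0$ of Lemma~\ref{l1}. By (\ref{repL}),
$$\E e^{\gamma W^L}=1+\gamma\int_0^\infty e^{\gamma t}G_L(t)\,dt=1+\gamma/\kappa .$$
Apply (\ref{split}) to the admissible family $\sigma_j=j$, for which $(S,R)=(S_I,U)$. The last term is at most $e^{-\gamma t}\Q(S_I>t/2)=o(\eta(t))$. Hence
\begin{equation}\label{intL}
\kappa\int_t^\infty G_L(x)\,dx\sim\frac{C_0}\gamma\,\EQ U\cdot\eta(t).
\end{equation}
By (\ref{mon}) and (\ref{geo}), $G_L(t)/\eta(t)\to C_0\nu/\kappa^2=1/(\kappa^2\sqrt{2\pi v})$. \QED

The next lemma solves the stopping problem and produces the polygon. For a $\Z_+$-valued random variable $J$, put
$$x(J)=\frac{\kappa+\gamma\,\EQ z^{-J}}{\kappa+\gamma}\geq1,\qquad y(J)=1-\frac{\EQ J}{\EQ U} .$$

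\begin{lemma}\label{l4}
For every $m\geq0$, $x(U\wedge m)=b^m$ and $y(U\wedge m)=c^m$. Every admissible family with $x(R)<\infty$ satisfies $y(R)\geq\Phi(x(R))$.
\end{lemma}

{\it Proof.} By (\ref{geo}), $\EQ(U\wedge m)=c+\dots+c^m=(1-c^m)\EQ U$. Since $c/z=b$, $b/(b-1)=\lambda/\gamma$ and $\lambda(1-z)=\kappa+\gamma$, we also have
$$\EQ z^{-(U\wedge m)}=1+(1-z)\sum_{k=1}^mb^k=1+\frac{\kappa+\gamma}\gamma\,(b^m-1).$$
This proves the first claim.

Choose $m$ with $b^m\leq x(R)\leq b^{m+1}$, and define on $\Z_+$
$$f(r)=z^{-r}-(z^{-m-1}-z^{-m})\,r,\qquad g(r)=f(r\wedge m).$$
The increments $f(r+1)-f(r)=(z^{-1}-1)(z^{-r}-z^{-m})$ increase with $r$ and vanish at $r=m$. Hence $g$ is bounded and convex, $g\leq f$, and also $g(r)=f(r\wedge(m+1))$.

Since $j\leq\sigma_j\leq\tau_j<\infty$ $\Q$-a.s., the process $U_{n\wedge\sigma_j}-(n\wedge\sigma_j)+j$, $n\geq j$, is a $\Z_+$-valued $\Q$-martingale that starts at $U_j$ and ends at $R_j$. Its image under $g$ is a bounded submartingale, so $\EQ g(R_j)\geq\EQ g(U_j)$. Averaging over $I$, we get
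$$\EQ f(R)\geq\EQ g(U)=\EQ f(U\wedge m)=\EQ f(U\wedge(m+1)).$$
Now $\EQ f(J)$ is an affine function of $(x(J),y(J))$ in which the coefficient of $y(J)$ is positive. So the point $(x(R),y(R))$ lies on or above the line through $(b^m,c^m)$ and $(b^{m+1},c^{m+1})$. \QED

It remains to connect $y(R)$ with the tail of $W$. We use the known principle that the $t^{-1/2}$ tail of a stopping time measures the defect in the optional stopping identity (compare \cite{N}). The form that we need is proved directly in (\ref{defect}).

\vskip 3mm
{\it Proof of i) and ii) of Theorem~\ref{th1}.} Take the family given by Lemma~\ref{l2}. Let $0<\theta\leq\gamma$ and $\epsilon=\gamma-\theta$. Since $z^{-R}\geq1$ and $S\leq S^L$, (\ref{rep}) and (\ref{repL}) give
$$\E e^{\theta W}=1+\frac\theta\kappa\,\EQ\big(z^{-R}e^{-\epsilon S}\big)\geq1+\frac\theta\kappa\,\EQ e^{-\epsilon S^L}=\E e^{\theta W^L}.$$
The case $\theta=\gamma$ also shows that
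\begin{equation}\label{ax}
a(W)=x(R).
\end{equation}

Assume now that $a(W)<\infty$, so that $\EQ R<\infty$. For $\epsilon>0$ put
$$\Delta(\epsilon)=\kappa\int_0^\infty(1-e^{-\epsilon t})e^{\gamma t}G(t)\,dt\ \geq\ \EQ\big(1-e^{-\epsilon S}\big),$$
and define $\Delta_L$ in the same way from $G_L$. With $q$ and $s$ as in (\ref{lap}), we have $\Delta_L(\epsilon)=1-\kappa/s$. As $\epsilon\downarrow0$, we have $s\downarrow\kappa$ and $\epsilon\sim v(s-\kappa)^2/2$, so $\Delta_L(\epsilon)$ has exact order $\sqrt\epsilon$. By (\ref{sm}),
$$\Delta_L(\epsilon)=\EQ\big(1-e^{-\epsilon S}q^R\big)\leq\Delta(\epsilon)+(1-q)\,\EQ R .$$
Since $\beta'(\kappa)=-1/\lambda$, the ratio $(1-q)/\Delta_L(\epsilon)$ tends to $\kappa/(\lambda z)=1/\EQ U$. Together with Lemma~\ref{l4} and (\ref{ax}), this yields
\begin{equation}\label{defect}
\liminf_{\epsilon\downarrow0}\frac{\Delta(\epsilon)}{\Delta_L(\epsilon)}\geq y(R)\geq\Phi(a(W))>0 .
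\end{equation}

Suppose that $\E(W^{1/2}e^{\gamma W})<\infty$. Then $a(W)<\infty$ and $\int_0^\infty t^{1/2}e^{\gamma t}G(t)\,dt<\infty$. Since $1-e^{-\epsilon t}\leq\sqrt{\epsilon t}$, dominated convergence gives $\Delta(\epsilon)=o(\sqrt\epsilon)$, contradicting (\ref{defect}). So this moment is infinite. In particular $\E e^{\theta W}=\infty$ for $\theta>\gamma$, and i) is proved.

If $\ell(W)<\infty$, then $G\leq CG_L$, and hence $a(W)<\infty$. Any bounded range of $t$ contributes only $O(\epsilon)$ to $\Delta(\epsilon)$. Therefore $\limsup_{\epsilon\downarrow0}\Delta(\epsilon)/\Delta_L(\epsilon)\leq\ell(W)$, and (\ref{defect}) gives the first inequality in (\ref{main}). The second holds because $x^{-\alpha}$ is convex. \QED

{\it Proof of iii) of Theorem~\ref{th1}.} Here $G\leq C\eta$, and $\EQ R<\EQ U$ by (\ref{defect}). Fix $d\geq1$ and let $t>2d$. We split the last term of (\ref{split}) at $S=t-d$; the constants below do not depend on $d$. By Lemma~\ref{l3}, the bound $r\leq Cz^{-r}$ and (\ref{rep}), the part with $t/2<S\leq t-d$ is at most
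$$C\int_{t/2}^{t-d}\eta(t-x)G(x)\,dx\leq Cd^{-1/2}\eta(t).$$
Since $K_r\leq1$, the part with $S>t-d$ is at most
$$\kappa\int_{t-d}^\infty G(x)\,dx\leq2\kappa d\,G(t-d)+Ce^{-\gamma d}\eta(t).$$
Comparing (\ref{split}) with (\ref{intL}), we obtain
$$2\kappa d\,\liminf_{t\to\infty}\frac{G(t-d)}{\eta(t)}\geq\frac{C_0}\gamma\,(\EQ U-\EQ R)-C\big(d^{-1/2}+e^{-\gamma d}\big).$$
The right side is positive for large $d$. Since $\eta(t-d)/\eta(t)\to e^{\gamma d}$, the claim follows. \QED

{\it Proof of Theorem~\ref{th2}.} Convergence was proved in Lemma~\ref{l1}. Take the family that Lemma~\ref{l2} gives for $W=W^{m,H}$. Since $R\leq m$, (\ref{ax}) shows that $a(W)<\infty$, so $W$ is finite.

We have $R=0$ on $\{S>H\}$. Thus, for $t>2H$, the last term of (\ref{split}) equals $\EQ(e^{-\gamma S};S>t)$, which is $\kappa\int_t^\infty G(x)\,dx$ by (\ref{rep}). Now (\ref{split}) and (\ref{intL}) give
$$\frac\kappa{\eta(t)}\int_t^\infty G(x)\,dx\to\frac{C_0}\gamma\,(\EQ U-\EQ R).$$
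By (\ref{mon}), $G(t)/G_L(t)\to y(R)$. Hence $(a(W),\ell(W))=(x(R),y(R))$.

Let $H\to\infty$. The density (\ref{rn}) does not depend on $H$, so Lemma~\ref{l2}(b) also holds under $\Q$. Since $\sigma^*_j<\infty$ $\Q$-a.s., it follows that $\Q(\sigma_j=\sigma_j^*)\to1$ for each $j$. Therefore $\Q(R=U\wedge m)\to1$. As $0\leq R\leq m$, Lemma~\ref{l4} gives $(x(R),y(R))\to(b^m,c^m)$. \QED

{\it Proof of Corollary~\ref{co}.} Since $\Phi$ is decreasing, Theorem~\ref{th1} shows that the infimum is at least $\Phi(x)$. For $x=1$, LIFO attains this value.

For $x>1$, take $1\leq x'<x$ and write $x'=pb^m+(1-p)b^{m+1}$ with $p\in[0,1]$. Toss a coin at time $0$, and use $\pi(m,H)$ with probability $p$ and $\pi(m+1,H)$ otherwise. By Theorem~\ref{th2}, the limit law satisfies $(a,\ell)\to(x',\Phi(x'))$ as $H\to\infty$. Letting $x'\uparrow x$ proves the formula. The last statement holds because $\Phi(x)\to0$ as $x\to\infty$, while $\ell(W)>0$ for every attainable $W$. \QED

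\begin{thebibliography}{99}

\bibitem{AW} J. Abate and W. Whitt (1997) Asymptotics for M/G/1 low-priority waiting-time tail probabilities, {\it Queueing Systems} {\bf 25}, pp 173--233

\bibitem{BC} J. R. Baxter and R. V. Chacon (1977) Compactness of stopping times, {\it Z. Wahrsch. Verw. Gebiete} {\bf 40}, pp 169--181

\bibitem{BZ} O. Boxma and B. Zwart (2007) Tails in scheduling, {\it ACM SIGMETRICS Perform. Eval. Rev.} {\bf 34}(4), pp 13--20

\bibitem{DH} B. T. Doshi and H. Heffes (1986) Overload performance of several processor queueing disciplines for the M/M/1 queue, {\it IEEE Trans. Commun.} {\bf 34}, pp 538--546

\bibitem{EGP} P. Eschenfeldt, B. Gross and N. Pippenger (2011) A bound on the variance of the waiting time in a queueing system, arXiv:1106.0074

\bibitem{GL} G. Grinstein and R. Linsker (2006) Biased diffusion and universality in model queues, {\it Phys. Rev. Lett.} {\bf 97}, 130201

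\bibitem{HPPS} A. E. Holroyd, R. Pemantle, Y. Peres and O. Schramm (2009) Poisson matching, {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 45}, pp 266--287

\bibitem{KTC} M. H. Kallmes, D. Towsley and C. G. Cassandras (1989) Optimality of the last-in-first-out (LIFO) service discipline in queueing systems with real-time constraints, {\it Proc. 28th IEEE Conference on Decision and Control}

\bibitem{N} A. A. Novikov (1996) Martingales, Tauberian theorem, and strategies of gambling, {\it Theory Probab. Appl.} {\bf 41}, pp 716--729

\bibitem{OB} J. G. Oliveira and A.-L. Barab\'asi (2005) Darwin and Einstein correspondence patterns, {\it Nature} {\bf 437}, p. 1251

\bibitem{St} C. Stone (1965) A local limit theorem for nonlattice multi-dimensional distribution functions, {\it Ann. Math. Statist.} {\bf 36}, pp 546--551

\bibitem{Ta} L. Tak\'acs (1967) {\it Combinatorial Methods in the Theory of Stochastic Processes}, John Wiley \& Sons, New York

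\bibitem{V} O. A. Vasicek (1977) An inequality for the variance of waiting time under a general queuing discipline, {\it Oper. Res.} {\bf 25}, pp 879--884

\bibitem{WW} F. Wang and X.-Y. Wu (2017) On the waiting time for a M/M/1 queue with impatience, arXiv:1704.01709

\bibitem{YS} G. Yu and Z. Scully (2024) Strongly tail-optimal scheduling in the light-tailed M/G/1, {\it Proc. ACM Meas. Anal. Comput. Syst.} {\bf 8}(2), Article 27

\end{thebibliography}

\end{document}
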